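# Feasible inference for tensor factors with sums of separable error covariances: a sharp threshold in the tensor order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Tucker tensor factor model of order $K$, the limit law of the estimated factors has a covariance matrix $W$ that depends on the cross-correlations of the errors. We determine when $W$ can be estimated if the error covariance is a sum of $m$ separable (Kronecker product) terms with bounded spectra, possibly plus white noise. Put $d=2m$, or $d=2m+1$ if white noise is allowed.

If $K<d$, we construct two Gaussian models with the same loadings and the same law of the data, but different $W$. Any confidence interval valid in both is longer, by a constant factor, than the oracle interval in one of them.

If $K\ge d$, we construct a consistent estimator of $W$ that needs no sparsity and no ordering of the units. Given a central limit condition on the errors, it yields asymptotically exact confidence regions for the factors, up to rotation. This part assumes strong factors, known fixed ranks, weakly dependent errors with four moments, and diverging dimensions $p_1\ge\dots\ge p_K$ with $p_1=o(Tp_2\cdots p_K)$. The error covariance need only be constant on $n\ge1$ of the $T$ dates.

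We also prove the minimax lower bound $(np_d\cdots p_K)^{-1/2}$ for estimating $W$. Our estimator attains it under two growth conditions, both of which hold when $T,p_1,\dots,p_K$ are comparable.

**Keywords:** Confidence regions; Identification; Kronecker product; Minimax lower bound; Tensor factor model.

**MSC 2020:** Primary 62H25; Secondary 62C20.

## 1. Introduction

Many data sets consist of one multiway array per date. Trade flows, for instance, are indexed by exporter, importer and product. Factor models summarize such arrays by a few latent series. Their theory was developed first for vectors [2, 7], then for matrices [19, 21], and then for tensors of any order [5, 8, 12]. In the Tucker form, one observes

$$
\mathcal X_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K+\mathcal E_t\in\mathbb R^{p_1\times\cdots\times p_K},\qquad 1\le t\le T. \tag{1.1}
$$

Here $A_k$ is a $p_k\times r_k$ loading matrix, $\mathcal F_t$ is the factor tensor, and the entries of $\mathcal E_t$ are weakly correlated.

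Barigozzi, He, Li and Trapani [5] estimate (1.1) by one projection step. Their Theorem 3.6 shows that the estimated factor tensor is asymptotically normal at rate $\sqrt p$, where $p=p_1\cdots p_K$. Up to a rotation, the limiting covariance is the limit of

$$
W_t=\frac1p\,(A_K\otimes\cdots\otimes A_1)^\top\,\Sigma_t\,(A_K\otimes\cdots\otimes A_1),\qquad \Sigma_t=\operatorname{Cov}(\operatorname{Vec}\mathcal E_t). \tag{1.2}
$$

To turn this law into a confidence region one needs an estimator of $W_t$, and none is given there. The difficulty is that $W_t$ measures the noise in exactly the directions occupied by the signal. The residuals vanish identically in those directions.

### 1.1. Contributions of the paper

We ask how far the limit law of [5] can be taken towards feasible inference. We allow $\Sigma_t$ to be a sum of unknown separable terms and give it an index $d$: each separable term counts two, and a white noise term counts one. Thus the tensor normal errors simulated in [5] have $d=2$. Adding white measurement error gives $d=3$, and two separable sources of noise give $d=4$.

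Our main result is that **$W_t$ is consistently estimable over this class if and only if $K\ge d$.** The positive statements assume strong factors, known fixed ranks, weak dependence, and $\max_kp_k^2=o(Tp)$.

First, for $K<d$ we show that $W_t$ is not identified, even with known loadings and arbitrarily many i.i.d. Gaussian observations. Valid intervals must then be longer than oracle intervals. The ratio grows without bound as the spectral bound defining the class grows (Theorem 3.2).

Second, for $K\ge d$ we give a consistent estimator of $W_t$ and feasible confidence regions (Theorem 3.3 and Corollary 3.1). The estimator uses the data projected onto the loading spaces in some modes and off them in the others. Once the loadings are estimated, one date is enough, so $\Sigma_t$ may change at every date. The separable terms may be dense, nearly equal, or of vanishing weight.

Third, if $\Sigma_t$ is constant on $n$ dates, no estimator improves on the rate $(np_d\cdots p_K)^{-1/2}$, where $p_1\ge\dots\ge p_K$ (Theorem 3.4). In the worst case the $d-1$ largest modes therefore contribute nothing to the effective sample size. Our estimator attains this rate under the growth conditions (3.2).

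Last, if the number of separable terms is unrestricted, but their mode covariances lie within $\rho<1$ of the identity and their total weight is at most one, the best limiting worst-case error is exactly $\rho^K$ (Theorem 3.5).

These results need a limit law at high orders. For comparable $p_k$, the growth conditions of [5, Theorem 3.6(i)] force $K\le5$, and they force $K\le3$ if $T$ is comparable too. Under our moment assumptions, Theorem 3.1 keeps only the first of their four conditions and so covers every fixed order.

### 1.2. Related literature

For vector factor models, the variance of the estimated factors under cross-correlation is treated by Bai and Ng [3], Gonçalves and Perron [10], Kim [14], and Fresoli, Poncela and Ruiz [9]. These methods average products of residuals over time. They then retain some pairs of units by truncation, a kernel or a threshold. It is a familiar feature of approximate factor models [7] that a bounded amount of variance can be moved between signal and noise. Our question is when Kronecker structure prevents this.

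For tensors, Cen and Lam [6] obtain inference for loadings but no limit law for factors. Agterberg and Zhang [1] obtain confidence sets when the errors are independent and heteroskedastic. The lower bounds of Zhu [22] for confidence intervals arise from weak factors, whereas our factors are strong. We know of no earlier identification threshold or minimax rate for (1.2). Sums of Kronecker products are an established covariance model [15, 17].

The algebra in our proofs comes from finite mixtures. Teicher [16] showed that $2m-1$ trials identify a mixture of $m$ binomial laws, and Vandermeulen and Scott [18] give a sharp nonparametric version. Gordon et al. [11] study multilinear moments of mixtures of product laws. Annihilating polynomials go back to Prony, and moment matching on interlacing nodes is classical. Our index is modeled on the index of a representation in Karlin and Studden [13]. Fitting noisy moments by admissible ones is the denoising step of Wu and Yang [20]. Our contribution is the reduction of (1.2) to such a moment problem, and the resulting threshold and rate. Unlike the components of a mixture, $W_t$ turns out to be a Lipschitz function of the moments without any separation condition.

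The bound on the loadings in Lemma 2 is auxiliary. Related bounds appear in [4, 5, 12].

STRUCTURE. Section 2 defines the covariance classes and the estimator. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The theorems are proved in Section 6, using lemmas proved in Appendix A.

NOTATION. We take $K\ge2$, label the modes so that $p_1\ge\dots\ge p_K$, and put $r=\prod_kr_k$, $N=Tp$ and $q_k=p_k-r_k$. For $S\subseteq[K]=\{1,\dots,K\}$, write $-S=[K]\setminus S$, $p_S=\prod_{k\in S}p_k$ and $q_S=\prod_{k\in S}q_k$.

For matrices $B_1,\dots,B_K$, let $B_S=\bigotimes_{k\in S}B_k$, in decreasing order of $k$, with $B_\emptyset=1$ and $B=B_{[K]}$. The $p_S\times p_{-S}$ unfolding of $\mathcal X_t$ is $X_{S,t}$, and its vectorization is $x_t$. We define $F_{S,t},E_{S,t},f_t,e_t$ likewise, and write $k$ for $\{k\}$ in subscripts.

The norms $\|\cdot\|$ and $\|\cdot\|_F$ are spectral and Frobenius. The number $z_\alpha$ is the $1-\alpha/2$ standard normal quantile. Limits are taken as $\min\{T,p_K\}\to\infty$, along any sequence of models that satisfies the assumptions with fixed constants.

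## 2. Methodology

### 2.1. Projection estimation

Normalize $A_k^\top A_k=p_kI$. Put $U_k=A_k/\sqrt{p_k}$, $P_k=U_kU_k^\top$ and $Q_k=I-P_k$. Then

$$
X_{S,t}=\sqrt p\,U_SF_{S,t}U_{-S}^\top+E_{S,t},\qquad W_t=U^\top\Sigma_tU .
$$

We use the estimators of [5] unchanged. Define

$$
M_k(V)=\frac1N\sum_{t=1}^TX_{k,t}VV^\top X_{k,t}^\top .
$$

Let $\widehat U_k$ contain the $r_k$ leading orthonormal eigenvectors of $M_k(I)$, and let $\widetilde U_k$ contain those of $M_k(\widehat U_{-k})$. Set

$$
\widetilde A_k=\sqrt{p_k}\,\widetilde U_k,\qquad \widetilde Q_k=I-\widetilde U_k\widetilde U_k^\top,\qquad \widetilde f_t=p^{-1/2}\widetilde U^\top x_t .
$$

Write the polar decomposition as $U_k^\top\widetilde U_k=H_kR_k$, with $H_k\succeq0$ and $R_k$ orthogonal. The matrix $R=R_K\otimes\cdots\otimes R_1$ is the usual unidentified rotation.

For a cell $(i_1,\dots,i_K)$, let $a_k^\top$ be row $i_k$ of $A_k$, and let $a=a_K\otimes\cdots\otimes a_1$. Define $\widetilde a$ in the same way from the $\widetilde A_k$. The common component of the cell is $s_t=a^\top f_t$, and its estimator is $\widetilde s_t=\widetilde a^\top\widetilde f_t$.

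### 2.2. Sums of separable covariances

Fix an integer $d\ge2$ and a constant $\kappa>1$, and let $m=\lfloor d/2\rfloor$. The class $\mathfrak C_d(\kappa)$ consists of the matrices

$$
\Sigma=w_0I+\sum_{l=1}^mw_l\,\Sigma_{Kl}\otimes\cdots\otimes\Sigma_{1l}, \tag{2.1}
$$

where $w_0=0$ if $d$ is even, and

$$
w_l\ge0,\qquad\sum_lw_l\le\kappa,\qquad 0\preceq\Sigma_{kl}\preceq\kappa I,\qquad\operatorname{Tr}\Sigma_{kl}=p_k .
$$

The trace condition fixes the scale of each mode covariance. The spectral bound expresses weak correlation along that mode. Since $I$ is separable, $\mathfrak C_d(\kappa)\subseteq\mathfrak C_{d+1}(\kappa)$.

### 2.3. Estimation of the asymptotic covariance

Suppose that $\Sigma_t=\Sigma$ on a set $\mathcal T$ of $n$ dates, and write $W=U^\top\Sigma U$. For $t\in\mathcal T$ and $S\subseteq[K]$, define

$$
\Gamma(S)=\frac1{q_{-S}}\,\mathbb E\big[U_S^\top E_{S,t}Q_{-S}E_{S,t}^\top U_S\big].
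$$

Then $\Gamma([K])=W$. For every other $S$, the matrix $Q_{-S}$ annihilates the signal, so $\Gamma(S)$ has the sample counterpart

$$
\widehat\Gamma(S)=\frac1{nq_{-S}}\sum_{t\in\mathcal T}\widetilde U_S^\top X_{S,t}\widetilde Q_{-S}X_{S,t}^\top\widetilde U_S . \tag{2.2}
$$

Let $\Sigma$ have the form (2.1), and put $\Sigma_{k0}=I$. Define

$$
\tau_{kl}=\frac{\operatorname{Tr}(Q_k\Sigma_{kl})}{q_k},\qquad v_l=w_l\prod_{k=1}^K\tau_{kl},\qquad C_{kl}=\frac{U_k^\top\Sigma_{kl}U_k}{\tau_{kl}} .
$$

The trace condition gives $|\tau_{kl}-1|\le\kappa r_k/q_k\to0$.

If $e_t$ has a product covariance $B_K\otimes\cdots\otimes B_1$, then $\mathbb E[E_{S,t}Q_{-S}E_{S,t}^\top]=\operatorname{Tr}(Q_{-S}B_{-S})B_S$. Since $\Gamma(S)$ is linear in $\Sigma$, it follows that

$$
\Gamma(S)=\sum_{l=0}^mv_l\bigotimes_{k\in S}C_{kl},\qquad S\subseteq[K]. \tag{2.3}
$$

Thus the $\Gamma(S)$ are the multilinear moments of a measure with few atoms. All of them can be estimated directly except the highest, which is $W$. We recover it from the others.

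Fix $b>\kappa$. Let $\Theta$ be the set of all $\vartheta=(v_l,C_{kl})$ such that $0\le v_l\le b$, $0\preceq C_{kl}\preceq bI_{r_k}$ and $C_{k0}=I_{r_k}$, with $v_0=0$ if $d$ is even. Write $\Gamma_\vartheta(S)$ for the right side of (2.3).

**Algorithm 1** (for $2\le d\le K$).

1. Compute $\widetilde U_1,\dots,\widetilde U_K$ from all $T$ dates.
2. Compute $\widehat\Gamma(S)$ for every $S$ with $|S|\le d-1$.
3. Choose $\widehat\vartheta\in\Theta$ that minimizes $\max_{|S|\le d-1}\|\widehat\Gamma(S)-\Gamma_\vartheta(S)\|$ to within $1/p$.
4. Output $\widehat W=\Gamma_{\widehat\vartheta}([K])$.

The set $\Theta$ is compact and its dimension does not depend on $T$ or the $p_k$. A grid of size polynomial in $p$ therefore suffices in Step 3. The minimizer need not be unique.

For $d=2$, the values $v_1=\widehat\Gamma(\emptyset)$ and $C_{k1}=\widehat\Gamma(\{k\})/v_1$ fit exactly. Whenever they lie in $\Theta$, they give the closed form

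$$
\widehat W=\widehat\Gamma(\emptyset)^{1-K}\,\widehat\Gamma(\{K\})\otimes\cdots\otimes\widehat\Gamma(\{1\}). \tag{2.4}
$$

## 3. Theoretical results

### 3.1. Assumptions

Below, $c$ is a fixed constant and $e\in\mathbb R^N$ stacks $e_1,\dots,e_T$.

**Assumption 1.** *The order $K$ and the ranks $r_k\ge1$ are fixed and known. The loadings are deterministic, with $A_k^\top A_k=p_kI$ and entries bounded by $c$. Moreover $\mathbb E\|f_t\|^2\le c$, and with probability tending to one, $T^{-1}\sum_tF_{k,t}F_{k,t}^\top\succeq c^{-1}I$ for every $k$.*

**Assumption 2.** *The errors satisfy:*

*(i) $\mathbb Ee=0$ and $\|\mathbb E\,ee^\top\|\le c$;*

*(ii) $\operatorname{Var}(e^\top Be)\le c\|B\|_F^2$ for every deterministic $N\times N$ matrix $B$;*

*(iii) $\mathbb E\|\sum_{t\in J}f_t\,v^\top e_t\|^2\le c|J|\,\|v\|^2$ for all deterministic $v\in\mathbb R^p$ and $J\subseteq[T]$.*

Parts (i) and (ii) hold if $e$ is the image, under a map of bounded norm, of independent centered variables with bounded fourth moments. Part (iii) follows from (i) and Assumption 1 when factors and errors are independent. These conditions allow both serial and cross-sectional dependence. They play the role of the summability conditions in [5, Assumptions 3–4], but we do not claim that either set implies the other.

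**Assumption 3.** *$p_1^2=o(Tp)$.*

This is the condition $p=o(Tp_{-k}^2)$ of [5, Theorem 3.6], imposed for every $k$.

**Assumption 4.** *There is a known set $\mathcal T\subseteq[T]$ of $n\ge1$ dates on which $\Sigma_t=\Sigma$.*

For $n=1$ this is no restriction.

**Assumption 5.** *At the date $t$ of interest, $W_t\succeq c^{-1}I$ and $W_t^{-1/2}U^\top e_t\overset{D}{\to}\mathcal N(0,I_r)$.*

This corresponds to [5, Assumption 5(ii)]. It is used only in Corollary 3.1.

We measure the error of an estimator $\overline W$ by

$$
\mathcal L(\overline W,W)=\min_{V^\top V=I_r}\|V\overline WV^\top-W\| .
$$

The lower bounds hold for this loss. The upper bounds hold for the particular choice $V=R$.

### 3.2. Asymptotic properties of the factors and common component

**Theorem 3.1.** *Under Assumptions 1–3, for any given date $t$,*

$$
\sqrt p\,(R\widetilde f_t-f_t)=U^\top e_t+o_P(1).
$$

*If also $p_1=o(T)$, then $\sqrt p\,(\widetilde s_t-s_t)=a^\top U^\top e_t+o_P(1)$ for any given cell.*

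So $W_t$ governs inference on the factors at every order. When $T$ dominates each single dimension, it also governs inference on the common component, which involves no rotation.

### 3.3. Impossibility below the threshold

By a *Gaussian model* we mean one in which $f_1,\dots,f_T,e_1,\dots,e_T$ are mutually independent centered Gaussian vectors. In all lower bounds, the loadings are arbitrary subject to Assumption 1 and are revealed to the statistician. The models constructed satisfy Assumptions 1, 2, 4 and 5 with a fixed $c$, and their error covariances have bounded absolute row sums.

**Theorem 3.2.** *Let $K<d$ and $\kappa>1$. There are constants $1\le\omega_0<\omega_1$, depending only on $K$ and $\kappa$, and two Gaussian models $\mathbb P_0,\mathbb P_1$ with the following properties. Both are i.i.d. over time and have error covariance in $\mathfrak C_d(\kappa)$. Under $\mathbb P_j$, $W=\omega_jI_r$. The law of $(\mathcal X_1,\dots,\mathcal X_T)$ is the same under both, for every $T$. Moreover:*

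*(i) every estimator satisfies $\max_j\mathbb P_j\{\mathcal L(\overline W,W)\ge(\omega_1-\omega_0)/2\}\ge1/2$;*

*(ii) if $a\in\mathbb R^r$ is deterministic and nonzero, and $\mathcal C\subseteq\mathbb R$ is a confidence set with $\liminf\mathbb P_1(a^\top f_t\in\mathcal C)\ge1-\alpha$, then its Lebesgue measure satisfies*

$$
\liminf\frac{\mathbb E_0|\mathcal C|}{2z_\alpha\|a\|\sqrt{\omega_0/p}}\ \ge\ \sqrt{\frac{\omega_1}{\omega_0}}\,;
$$

*(iii) the models can be chosen so that $\omega_1/\omega_0\to\infty$ as $\kappa\to\infty$.*

The denominator in (ii) is the length of the oracle interval, which is centered at $p^{-1/2}a^\top U^\top x_t$ and has exact coverage under $\mathbb P_0$. The statement covers both the entries of the factor tensor and those of the common component.

### 3.4. Estimation and inference at and above the threshold

For $2\le d\le K$, put

$$
\Delta=(n\,p_dp_{d+1}\cdots p_K)^{-1/2}.
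$$

**Theorem 3.3.** *Suppose that Assumptions 1–4 hold, that $2\le d\le K$, and that $\Sigma\in\mathfrak C_d(\kappa)$. Then the output of Algorithm 1 satisfies*

$$
\|R\widehat WR^\top-W\|=O_P\Big(\Delta+\frac1p+\frac{\mathbf 1\{d=K\}}{\sqrt{nT}}\Big)=o_P(1). \tag{3.1}
$$

**Corollary 3.1.** *Suppose in addition that Assumption 5 holds at a date $t\in\mathcal T$. Then*

$$
p\,(\widetilde f_t-R^\top f_t)^\top\widehat W^{-1}(\widetilde f_t-R^\top f_t)\overset D\to\chi^2_r .
$$

*If also $p_1=o(T)$ and the given cell has $\|a\|\ge1/c$, then*

$$
\frac{\sqrt p\,(\widetilde s_t-s_t)}{(\widetilde a^\top\widehat W\widetilde a)^{1/2}}\overset D\to\mathcal N(0,1).
$$

Because the classes are nested, the true index need not be known. Algorithm 1 run with $d=K$ is consistent on every class $\mathfrak C_{d'}(\kappa)$ on which any estimator is consistent.

The next theorem shows that the first term of (3.1) cannot be improved.

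**Theorem 3.4.** *Let $2\le d\le K$, $\kappa>1$ and $1\le n\le T$. For all large $p_K$ there are two Gaussian models $\mathbb P_0,\mathbb P_1$, with $\Sigma_t\in\mathfrak C_d(\kappa)$ at every date and $\Sigma_t$ constant on $\mathcal T$, such that every estimator based on all $T$ dates satisfies*

$$
\max_j\ \mathbb P_j\Big\{\mathcal L(\overline W,W)\ge\frac{\Delta}{\sqrt{8r}}\Big\}\ge\frac38 .
$$

Consequently, under Assumptions 1–4 with $c$ large enough, $\Delta$ is the minimax rate in probability over $\mathfrak C_d(\kappa)$ whenever

$$
n=O(p\,p_1\cdots p_{d-1}),\qquad\text{and}\qquad p_K=O(T)\ \text{ if }d=K. \tag{3.2}
$$

If $T\asymp p_1\asymp\dots\asymp p_K\asymp\bar p$, then Assumption 3 and (3.2) hold for every $n\le T$. The rate is then $n^{-1/2}\bar p^{-(K-d+1)/2}$.

### 3.5. An unrestricted number of separable terms

For $0<\rho<1$, let $\mathfrak D(\rho)$ consist of all finite sums $\sum_lw_l\,\Sigma_{Kl}\otimes\cdots\otimes\Sigma_{1l}$ with symmetric $\Sigma_{kl}$ such that

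$$
w_l\ge0,\qquad\sum_lw_l\le1,\qquad\operatorname{Tr}\Sigma_{kl}=p_k,\qquad\|\Sigma_{kl}-I\|\le\rho .
$$

Let $\widehat\Gamma^{\uparrow}(S)$ be the $r\times r$ matrix that acts as $\widehat\Gamma(S)$ on the modes in $S$ and as the identity on the other modes. Define

$$
\check W=\sum_{S\subsetneq[K]}(-1)^{K-|S|+1}\,\widehat\Gamma^{\uparrow}(S).
$$

**Theorem 3.5.** *(i) If Assumptions 1–4 hold and $\Sigma\in\mathfrak D(\rho)$, then $\|R\check WR^\top-W\|\le\rho^K+o_P(1)$.*

*(ii) Let $0<\rho_0<\rho$. For all large $p_K$ there are two Gaussian models, i.i.d. over time and with error covariances in $\mathfrak D(\rho)$, such that every estimator satisfies $\max_j\mathbb P_j\{\mathcal L(\overline W,W)\ge\rho_0^K\}\ge1/2$.*

No fixed order identifies $W$ in this class. Each additional mode, however, multiplies the unavoidable error by $\rho$.

## 4. Examples

**Small correlations can dominate the variance.** The simulations in [5] have $K=3$ and a separable error covariance. Its mode covariances have unit diagonal and off-diagonal entries $1/p_k$, so it lies in $\mathfrak C_2(2)$.

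Combine this covariance with $r_k=1$ and all loadings equal to one. Then $W=\prod_k(2-1/p_k)\to8$. Every cross-correlation tends to zero, yet discarding them gives the value $1$. The estimator (2.4) converges to $8$, even with $n=1$.

**White measurement error defeats matrix data.** For $K=2$, consider

$$
\Sigma^{(0)}=(I+P_2)\otimes(I+P_1),\qquad \Sigma^{(1)}=\tfrac12I+\tfrac12(I+2P_2)\otimes(I+2P_1).
$$

The first is separable and has $W=4I$. The second is separable plus white noise and has $W=5I$. Their difference is $P_2\otimes P_1$, which is absorbed exactly by adding $I/p$ to the factor covariance. By Theorem 3.3, this ambiguity within $\mathfrak C_3(\kappa)$ disappears for three-way arrays.

## 5. Concluding remarks

For errors with a sum of separable covariances, the limit law of the projection estimator can be made feasible exactly when the tensor order is at least the index of the class. One mode is needed to remove the signal, and $d-1$ more are needed to determine the missing moment.

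Membership of the class is an identifying assumption and cannot be fully tested, since $I$ and $I+\delta P$ can generate the same data. We have not shown that the last two terms in (3.1) are necessary, so the minimax rate outside (3.2) remains open. Our results are asymptotic with $K$ fixed, and we have not studied finite-sample performance.

## 6. Technical details

In the proofs of the upper bounds we replace $\widetilde U_k$ by $\widetilde U_kR_k^\top$. This replaces $\widetilde f_t$ by $R\widetilde f_t$ and $\widehat\Gamma(S)$ by $R_S\widehat\Gamma(S)R_S^\top$, and it leaves $\widetilde s_t$ unchanged. The set $\Theta$ and the spectral norm are invariant under these rotations. Hence $R\widehat WR^\top$ is an output of Algorithm 1 in the new basis, and $\check W$ transforms in the same way. We may therefore assume that $R_k=I$ and $U_k^\top\widetilde U_k=H_k$.

Define

$$
L_k=P_k+p_k^{-1/2}Q_k,\qquad \epsilon_k=\sqrt{p_k/N}+1/p .
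$$

The matrices $L_k$ are deterministic, and $\|L_k\|_F^2\le r_k+1$. Assumption 3 gives $\sqrt{p_k}\,\epsilon_k\to0$.

The eigenvalues of $H_k$ are the cosines of the principal angles between the ranges of $U_k$ and $\widetilde U_k$. The largest sine is $\|Q_k\widetilde U_k\|$. Lemma 2 therefore gives

$$
\|\widetilde U_k-U_k\|+\|\widetilde Q_k-Q_k\|+\|\widetilde Q_kU_k\|=O_P(\epsilon_k),\qquad\|H_k-I\|=O_P(\epsilon_k^2). \tag{6.1}
$$

Since $L_kU_k=U_k$ and $\|L_k^{-1}\|\le\sqrt{p_k}$, we can also write

$$
\widetilde U_k=L_kZ_k,\qquad\|Z_k-U_k\|=O_P(\sqrt{p_k}\,\epsilon_k)=o_P(1). \tag{6.2}
$$

This factorization handles the dependence between the estimated loadings and the errors. Moment bounds are applied only to the deterministic $L_k$, and $Z_k$ enters only through its norm.

**Proof of Theorem 3.1.** We have

$$
\sqrt p\,(\widetilde f_t-f_t)=\sqrt p\,(H-I)f_t+U^\top e_t+(Z-U)^\top Le_t .
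$$

By (6.1), the first term is $O_P(\sqrt p\,\epsilon_1^2)$, and

$$
\sqrt p\,\epsilon_1^2\le\frac{2p_1}{\sqrt{NT}}+2p^{-3/2}\to0 .
$$

The last term is $o_P(1)$ by (6.2), because $\mathbb E\|Le_t\|^2\le c\|L\|_F^2=O(1)$. This proves the first claim.

Let $\iota$ be the $i_k$-th coordinate vector. Then

$$
\widetilde a_k^\top-a_k^\top=a_k^\top(H_k-I)+\sqrt{p_k}\,\iota^\top Q_k\widetilde U_k .
$$

By the second part of Lemma 2,

$$
\sqrt p\,\|\widetilde a_k-a_k\|=O_P\big(\sqrt p\,\epsilon_1^2+\sqrt{p_k/T}+\sqrt{p_k/p}\big).
$$

This is $o_P(1)$ when $p_1=o(T)$, since $K\ge2$. The rows $a_k$ are bounded, so $\sqrt p\,\|\widetilde a-a\|=o_P(1)$. The second claim now follows from $\widetilde s_t-s_t=a^\top(\widetilde f_t-f_t)+(\widetilde a-a)^\top\widetilde f_t$. ∎

**Proof of Theorem 3.2.** Apply Lemma 5 with $h=K$ and with fixed nodes satisfying $(1+\zeta_K)^K\le\kappa$. This gives $\Sigma^{(0)},\Sigma^{(1)}\in\mathfrak C_{K+1}(\kappa)\subseteq\mathfrak C_d(\kappa)$ with

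$$
\Sigma^{(1)}-\Sigma^{(0)}=\delta\,UU^\top,\qquad\Sigma^{(j)}U=\omega_jU,\qquad\omega_1-\omega_0=\delta .
$$

Let $\Phi=\bigotimes_k\operatorname{diag}(1,\dots,r_k)$. Under $\mathbb P_j$, draw $e_t\sim\mathcal N(0,\Sigma^{(j)})$. Draw $f_t\sim\mathcal N(0,\Phi)$ under $\mathbb P_1$, and $f_t\sim\mathcal N(0,\Phi+\delta I/p)$ under $\mathbb P_0$. In both models the $x_t$ are i.i.d. centered Gaussian vectors with covariance

$$
pU\Phi U^\top+\Sigma^{(1)}=pU(\Phi+\delta I/p)U^\top+\Sigma^{(0)} . \tag{6.3}
$$

So the data have the same law.

Assumption 1 follows from the law of large numbers. The limits of $T^{-1}\sum_tF_{k,t}F_{k,t}^\top$ also have distinct eigenvalues, as required in [5]. Assumption 2 follows from Gaussianity, independence and $\|\Sigma^{(j)}\|\le\kappa$. Assumptions 4 and 5 are immediate.

For (i), note that $\mathcal L(\overline W,\omega_jI)=\|\overline W-\omega_jI\|$. The two events $\{\|\overline W-\omega_jI\|<\delta/2\}$ are disjoint. One of them therefore has probability at most $1/2$ under the common law.

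For (ii), under $\mathbb P_1$ the conditional law of $a^\top f_t$ given the data is normal. Since $U^\top(\Sigma^{(1)})^{-1}U=\omega_1^{-1}I$, its variance is

$$
\sigma^2=a^\top\big(\Phi^{-1}+(p/\omega_1)I\big)^{-1}a=\{1+o(1)\}\,\omega_1\|a\|^2/p .
$$

Let $g(x)=\mathbb P(|\mathcal N(0,1)|\le x)$. A set of Lebesgue measure $\lambda$ has probability at most $g(\lambda/(2\sigma))$ under this conditional law. The function $g$ is increasing and concave on $[0,\infty)$, so Jensen's inequality gives

$$
1-\alpha-o(1)\le\mathbb E_1\,g\Big(\frac{|\mathcal C|}{2\sigma}\Big)\le g\Big(\frac{\mathbb E_1|\mathcal C|}{2\sigma}\Big).
$$

Hence $\mathbb E_1|\mathcal C|\ge2\sigma\{z_\alpha-o(1)\}$. The claim follows because $\mathbb E_0|\mathcal C|=\mathbb E_1|\mathcal C|$.

For (iii), when $\kappa$ is large take $\zeta_i=i$ for $i<K$ and $\zeta_K=\kappa^{1/K}-1$. As $\kappa\to\infty$, every $\beta_i$ in Lemma 5 tends to zero, so $\delta\to\infty$. Meanwhile $\omega_0\le K^K$. ∎

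**Proof of Theorem 3.3.** Let $\vartheta^*$ be the parameter in (2.3). Since $\tau_{kl}\to1$ uniformly and $b>\kappa$, it eventually belongs to $\Theta$. Step 3 of the algorithm and the triangle inequality give

$$
\max_{|S|\le d-1}\|\Gamma_{\widehat\vartheta}(S)-\Gamma_{\vartheta^*}(S)\|\le2\max_{|S|\le d-1}\|\widehat\Gamma(S)-\Gamma(S)\|+\frac1p . \tag{6.4}
$$

For $|S|\le d-1$ we have $(np_{-S})^{-1/2}\le\Delta$. Since $d\ge2$ and $n\le T$, we also have $\epsilon_1\le\Delta+1/p$. Sets with $|S|=K-1$ occur only if $d=K$. By Lemma 3, the right side of (6.4) has the order stated in (3.1).

Fix a row index $(i_1,\dots,i_K)$ and a column index $(j_1,\dots,j_K)$ of $W$. To term $l$ of $\widehat\vartheta$, associate the point

$$
\big((\widehat C_{kl})_{i_kj_k}\big)_{k\le K}\in[-b,b]^K
$$

with weight $\widehat v_l$. Do the same for $\vartheta^*$, with weights $-v_l^*$. If $d$ is odd, the two terms with $l=0$ give the same point, and we merge them. There are then at most $d$ weighted points.

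In the notation of Lemma 4, $\nu(S)$ is an entry of $\Gamma_{\widehat\vartheta}(S)-\Gamma_{\vartheta^*}(S)$, and $\nu([K])$ is the chosen entry of $\widehat W-W$. Applying that lemma to every entry gives

$$
\|\widehat W-W\|\le r\,(1+b)^{d(K-d+1)}\max_{|S|\le d-1}\|\Gamma_{\widehat\vartheta}(S)-\Gamma_{\vartheta^*}(S)\| .
$$

Together with (6.4), this proves (3.1). ∎

**Proof of Corollary 3.1.** Theorem 3.3 and $W\succeq c^{-1}I$ give $W^{1/2}\widehat W^{-1}W^{1/2}\overset P\to I$. The first limit follows from Theorem 3.1, Assumption 5 and Slutsky's theorem.

For the second, $\widetilde a^\top\widehat W\widetilde a/(a^\top Wa)\overset P\to1$. Also, $a^\top U^\top e_t/(a^\top Wa)^{1/2}$ is the inner product of $W^{-1/2}U^\top e_t$ with a deterministic unit vector. It converges to $\mathcal N(0,1)$ along every subsequence on which that vector converges, and hence along the whole sequence. ∎

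**Proof of Theorem 3.4.** Apply Lemma 5 with $h=d-1$ and $\zeta_i=i\theta$. Then $\beta_i=\binom hi/(h!\,\theta^h)$, and so $\delta=2^{1-h}h!\,\theta^h$. Choose $\theta$ so that $\delta=\Delta/\sqrt{2r}$. Since $\theta\to0$, both $\Sigma^{(0)}$ and $\Sigma^{(1)}$ lie in $\mathfrak C_d(\kappa)$ for all large $p_K$.

In both models take $f_t\sim\mathcal N(0,\Phi)$, with $\Phi$ as above. Under $\mathbb P_j$, let $e_t$ have covariance $\Sigma^{(j)}$ for $t\in\mathcal T$, and covariance $\Sigma^{(0)}$ at the other dates. The assumptions are checked as before.

We have $\Sigma^{(0)}\succeq I$ and $\Sigma^{(1)}-\Sigma^{(0)}=\delta\Pi$, where $\Pi$ is a projection of rank at most $r\,p_d\cdots p_K$. Hence the eigenvalues $\mu_i$ of $(\Sigma^{(0)})^{-1/2}\delta\Pi(\Sigma^{(0)})^{-1/2}$ lie in $[0,\delta]$, and at most $r\,p_d\cdots p_K$ of them are nonzero.

The data are the same function of the factors and errors in both models. The Kullback–Leibler divergence between their laws is therefore at most

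$$
\frac n2\sum_i\{\mu_i-\log(1+\mu_i)\}\le\frac n4\,\delta^2\,r\,p_d\cdots p_K=\frac18 .
$$

By Pinsker's inequality, the total variation distance is at most $1/4$. The events $\{\|\overline W-\omega_jI\|<\delta/2\}$ are disjoint, so the two error probabilities sum to at least $3/4$. Finally, $\delta/2=\Delta/\sqrt{8r}$. ∎

**Proof of Theorem 3.5.** (i) The derivation of (2.3) holds for any number of terms. Define $\Gamma^\uparrow(S)$ in the same way as $\widehat\Gamma^\uparrow(S)$. Expanding the Kronecker products gives

$$
W-\sum_{S\subsetneq[K]}(-1)^{K-|S|+1}\Gamma^\uparrow(S)=\sum_lv_l\bigotimes_{k=1}^K(C_{kl}-I).
$$

Since $|\tau_{kl}-1|\le2r_k/q_k$, we have $\|C_{kl}-I\|\le\rho+o(1)$ uniformly in $l$, and $\sum_lv_l\le1+o(1)$. The right side thus has norm at most $\rho^K+o(1)$. Lemma 3 gives $\|\widehat\Gamma(S)-\Gamma(S)\|=o_P(1)$ for each proper subset $S$, which proves (i).

(ii) Fix $\varrho\in(\rho_0,\rho)$. Average $\bigotimes_k(I+\varepsilon_k\varrho P_k)$ over the sign vectors with $\prod_k\varepsilon_k=1$, and separately over those with $\prod_k\varepsilon_k=-1$. Every nonempty proper product of the signs averages to zero. The two averages are therefore $I+\varrho^KP$ and $I-\varrho^KP$.

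Rescale each factor $I\pm\varrho P_k$ to have trace $p_k$. For large $p_K$, the rescaled factors are within $\rho$ of $I$. The total weight of each average is its trace divided by $p$, which is at most $1+r/p$. Hence

$$
\frac{I\pm\varrho^KP}{1+r/p}\in\mathfrak D(\rho).
$$

These two matrices differ by $\delta UU^\top$, where $\delta=2\varrho^K/(1+r/p)\ge2\rho_0^K$ for large $p_K$. Their values of $W$ are multiples of $I$ that differ by $\delta I$. Choose the factor laws as in (6.3) and argue as for Theorem 3.2(i). ∎

## Appendix A. Technical lemmas

**Lemma 1.** *Let Assumption 2 hold. Let $S\subseteq[K]$ and $J\subseteq[T]$, and let $B$ and $C$ be deterministic matrices with $p_S$ and $p_{-S}$ rows. Then:*

*(i) $\mathbb E\|B^\top E_{S,t}C\|_F^2\le c\|B\|_F^2\|C\|_F^2$;*

*(ii) for any conformable random matrix $Y$ that does not vary with $t$,*

$$
\Big\|\sum_{t\in J}B^\top E_{S,t}CYF_{S,t}^\top\Big\|_F\le\|Y\|\cdot O_P\big(\sqrt{|J|}\,\|B\|_F\|C\|_F\big);
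$$

*(iii) the matrix $G=\sum_{t\in J}E_{S,t}CC^\top E_{S,t}^\top$ satisfies*

$$
\|\mathbb EG\|\le c|J|\,\|C\|_F^2,\qquad\mathbb E\|B^\top(G-\mathbb EG)B\|_F^2\le c|J|\,\|B\|_F^4\|CC^\top\|_F^2 .
$$

*Proof.* Let $b_i$ and $c_j$ be the columns of $B$ and $C$. The entry $b_i^\top E_{S,t}c_j$ is a linear form in $e_t$ whose coefficient vector has norm $\|b_i\|\|c_j\|$. Summing Assumption 2(i) over the entries gives (i).

For (ii), expand $F_{S,t}$ in matrix units, with coefficients $f_{t,1},\dots,f_{t,r}$. The left side is then at most

$$
\|Y\|\sum_{u=1}^r\Big\|\sum_{t\in J}f_{t,u}\,B^\top E_{S,t}C\Big\|_F .
$$

By Assumption 2(iii), each summand has second moment at most $c|J|\|B\|_F^2\|C\|_F^2$.

The first bound in (iii) follows from (i) with $B$ a unit vector. For the second, $b_i^\top Gb_j$ is a quadratic form in $e$ whose matrix has squared Frobenius norm $|J|\,\|b_i\|^2\|b_j\|^2\|CC^\top\|_F^2$. Apply Assumption 2(ii) and sum over $i$ and $j$. ∎

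**Lemma 2.** *Under Assumptions 1–3, $\|Q_k\widetilde U_k\|=O_P(\epsilon_k)$. Moreover, for every deterministic unit vector $v$,*

$$
\|v^\top Q_k\widetilde U_k\|=O_P(N^{-1/2}+p^{-1}).
$$

*Proof.* Write $M_k(V)=U_k\Psi U_k^\top+DU_k^\top+U_kD^\top+\Xi$, where

$$
\Psi=\frac1T\sum_tF_{k,t}U_{-k}^\top VV^\top U_{-k}F_{k,t}^\top,
$$

$$
D=\frac{\sqrt p}N\sum_tE_{k,t}VV^\top U_{-k}F_{k,t}^\top,\qquad\Xi=\frac1N\sum_tE_{k,t}VV^\top E_{k,t}^\top .
$$

Let $U^\circ$ and $\Lambda$ contain the $r_k$ leading eigenvectors and eigenvalues. Since $\Xi\succeq0$, Weyl's inequality gives $\lambda_{\min}(\Lambda)\ge\lambda_{\min}(\Psi)-2\|D\|$. When $\Lambda$ is invertible, the eigenvalue equation gives

$$
Q_kU^\circ=Q_k(DU_k^\top+\Xi)U^\circ\Lambda^{-1}. \tag{A.1}
$$

*Initial estimator.* Take $V=I$. Then $\Psi\succeq c^{-1}I$ with probability tending to one. Lemma 1(ii) with $B=I$ and $C=U_{-k}$ gives $\|D\|=O_P(\sqrt{p_k/N})$. Lemma 1(iii) with $B=I$ and $C=I$ gives $\|\Xi\|=O_P(p_k^{-1}+\sqrt{p_k/N})$.

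By (A.1) and Assumption 3, $\|Q_k\widehat U_k\|=o_P(p_k^{-1/2})$. Hence, for every $k$,

$$
\|L_k^{-1}\widehat U_k\|\le1+\sqrt{p_k}\,\|Q_k\widehat U_k\|=O_P(1).
$$

*Projection step.* Take $V=\widehat U_{-k}$. By the above, $V=L_{-k}Y$ with $\|Y\|=O_P(1)$, and $U_{-k}^\top VV^\top U_{-k}\overset P\to I$. So $\Psi\succeq(2c)^{-1}I$ with probability tending to one. Lemma 1(ii) with $B=I$ and $C=L_{-k}$ gives $\|D\|=O_P(\sqrt{p_k/N})$. Also

$$
0\preceq\Xi\preceq\frac{\|Y\|^2}N\sum_tE_{k,t}L_{-k}^2E_{k,t}^\top . \tag{A.2}
$$

Lemma 1(iii) now gives $\|\Xi\|=O_P(p^{-1}+p_k\sqrt T/N)$. This is $O_P(\epsilon_k)$ because $Tp_k\le N$. The first claim follows from (A.1). It implies $\|L_k^{-1}\widetilde U_k\|=O_P(1)$.

For the second claim, put $u=Q_kv$. Lemma 1(ii) with $B=u$ gives $\|u^\top D\|=O_P(N^{-1/2})$. By (A.2) and Lemma 1(i), both $u^\top\Xi u$ and $\operatorname{Tr}(L_k\Xi L_k)$ are $O_P(1/p)$. Therefore

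$$
\|u^\top\Xi\widetilde U_k\|^2\le(u^\top\Xi u)\,\operatorname{Tr}(L_k\Xi L_k)\,\|L_k^{-1}\widetilde U_k\|^2=O_P(p^{-2}).
$$

Multiplying (A.1) on the left by $v^\top$ completes the proof. ∎

**Lemma 3.** *Let Assumptions 1–4 hold, with no structure imposed on $\Sigma$. For every $S\subsetneq[K]$,*

$$
\|R_S\widehat\Gamma(S)R_S^\top-\Gamma(S)\|=O_P\Big(\frac1{\sqrt{np_{-S}}}+\epsilon_1+\frac{\mathbf 1\{|S|=K-1\}}{\sqrt{nT}}\Big).
$$

*Proof.* As in Section 6, take $R_k=I$ and use (6.1)–(6.2), which rest only on Lemma 2. Put $q=q_{-S}\asymp p_{-S}$ and $Y=\sqrt p\,\widetilde Q_{-S}U_{-S}$. Then

$$
\widetilde U_S^\top X_{S,t}\widetilde Q_{-S}=H_SF_{S,t}Y^\top+Z_S^\top L_SE_{S,t}\widetilde Q_{-S}.
$$

The matrix $\widehat\Gamma(S)$ is $(nq)^{-1}$ times the sum over $\mathcal T$ of this matrix times its transpose.

*Terms containing the signal.* Let $\xi=N^{-1/2}+p^{-1}$, so that $\epsilon_k\le\sqrt{p_k}\,\xi$. By (6.1),

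$$
\frac{\|Y\|}{\sqrt q}=\sqrt{\frac pq}\,\prod_{k\notin S}\|\widetilde Q_kU_k\|=O_P(\eta),\qquad\eta=\sqrt p\,\xi^{K-|S|}.
$$

Since $n^{-1}\sum_{t\in\mathcal T}\|f_t\|^2=O_P(1)$, the pure signal term is $O_P(\eta^2)$. Since $\widetilde Q_{-S}Y=Y$, the cross terms are

$$
\frac1{nq}\,Z_S^\top\sum_{t\in\mathcal T}L_SE_{S,t}YF_{S,t}^\top H_S
$$

and its transpose. By Lemma 1(ii) with $B=L_S$ and $C=I$, they are $O_P(\eta/\sqrt n)$.

If $|S|\le K-2$, then $\eta=O(p^{-1/2})$. If $|S|=K-1$, then $\eta=T^{-1/2}+p^{-1/2}$. Because $n\le T$, in both cases $\eta^2+\eta/\sqrt n$ is within the stated bound.

*The pure noise term.* Replacing $\widetilde Q_{-S}$ by $Q_{-S}$ changes this term by at most

$$
\|\widetilde Q_{-S}-Q_{-S}\|\,\|Z_S\|^2\,\frac1{nq}\sum_{t\in\mathcal T}\|L_SE_{S,t}\|_F^2=O_P(\epsilon_1),
$$

by (6.1) and Lemma 1(i). What remains is $\widetilde U_S^\top G\widetilde U_S$, where $G=(nq)^{-1}\sum_{t\in\mathcal T}E_{S,t}Q_{-S}E_{S,t}^\top$.

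Lemma 1(iii) with $B=L_S$ and $C=Q_{-S}$ gives

$$
\|\mathbb EG\|\le c,\qquad\|L_S(G-\mathbb EG)L_S\|_F=O_P\big((nq)^{-1/2}\big).
$$

Since $U_S^\top(\mathbb EG)U_S=\Gamma(S)$, we conclude that

$$
\|\widetilde U_S^\top G\widetilde U_S-\Gamma(S)\|\le\|Z_S\|^2\|L_S(G-\mathbb EG)L_S\|_F+2c\|\widetilde U_S-U_S\|=O_P\big((nq)^{-1/2}+\epsilon_1\big).
$$

This completes the proof. ∎

**Lemma 4.** *Let $d\le K$, let $y^{(1)},\dots,y^{(d)}\in[-b,b]^K$, and let $\gamma_1,\dots,\gamma_d$ be real. Put $\nu(S)=\sum_i\gamma_i\prod_{k\in S}y^{(i)}_k$. Then*

$$
|\nu([K])|\le(1+b)^{d(K-d+1)}\max_{|S|\le d-1}|\nu(S)| .
$$

*Proof.* Let $|S|\ge d$, and choose distinct $k_1,\dots,k_d\in S$. The polynomial

$$
\prod_{i=1}^d\big(y_{k_i}-y^{(i)}_{k_i}\big)\prod_{k\in S\setminus\{k_1,\dots,k_d\}}y_k
$$

vanishes at each of the $d$ points. It equals $\prod_{k\in S}y_k$ plus a combination of monomials indexed by proper subsets of $S$. The absolute values of their coefficients sum to at most $(1+b)^d$.

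Summing the polynomial over the points with weights $\gamma_i$ gives

$$
|\nu(S)|\le(1+b)^d\max_{S'\subsetneq S}|\nu(S')| .
$$

Apply this successively for $|S|=d,\dots,K$. ∎

**Lemma 5.** *Let $1\le h\le K$ and $0=\zeta_0<\zeta_1<\dots<\zeta_h$, with $(1+\zeta_h)^h\le\kappa$. Put*

$$
\beta_i=\prod_{j\ne i}|\zeta_i-\zeta_j|^{-1},\qquad\delta=\frac2{\sum_i\beta_i},\qquad\Pi=I_{p_{h+1}\cdots p_K}\otimes P_h\otimes\cdots\otimes P_1 .
$$

*There are $\Sigma^{(0)},\Sigma^{(1)}\in\mathfrak C_{h+1}(\kappa)$, and numbers $\omega_0,\omega_1$ depending only on the nodes, such that*

$$
I\preceq\Sigma^{(j)}\preceq\kappa I,\qquad\Sigma^{(1)}-\Sigma^{(0)}=\delta\Pi,\qquad\Sigma^{(j)}U=\omega_jU,
$$

*with $\omega_1-\omega_0=\delta$ and $1\le\omega_0\le(1+\zeta_{h-1})^h$. If the loadings have bounded entries, both matrices have bounded absolute row sums.*

*Proof.* Define

$$
\Omega(\zeta)=I_{p_{h+1}\cdots p_K}\otimes(I+\zeta P_h)\otimes\cdots\otimes(I+\zeta P_1).
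$$

This is a polynomial of degree $h$ in $\zeta$, with leading coefficient $\Pi$. Set

$$
\Sigma^{(1)}=\delta\sum_{h-i\text{ even}}\beta_i\,\Omega(\zeta_i),\qquad\Sigma^{(0)}=\delta\sum_{h-i\text{ odd}}\beta_i\,\Omega(\zeta_i).
$$

By Lagrange interpolation, for any polynomial $g$ of degree at most $h$, the sum $\sum_i(-1)^{h-i}\beta_i\,g(\zeta_i)$ is the coefficient of $\zeta^h$ in $g$. Taking $g=1$ shows that each $\Sigma^{(j)}$ is a convex combination of the $\Omega(\zeta_i)$. Taking $g=\Omega$ gives $\Sigma^{(1)}-\Sigma^{(0)}=\delta\Pi$.

We have $I\preceq\Omega(\zeta)\preceq(1+\zeta)^hI$, $\Omega(\zeta)U=(1+\zeta)^hU$ and $\Pi U=U$. Also, $\Sigma^{(0)}$ does not use the node $\zeta_h$. These facts give the spectral bounds and the claims about $\omega_0$ and $\omega_1$.

To check membership of the class, divide each $I+\zeta_iP_k$ by $1+\zeta_ir_k/p_k$. The result has trace $p_k$ and norm at most $1+\zeta_h\le\kappa$. Absorbing the divisors into the weights gives a total weight of at most $(1+\zeta_h)^h\le\kappa$.

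If $h+1$ is even, each $\Sigma^{(j)}$ has $(h+1)/2$ separable terms. If $h+1$ is odd, $\Sigma^{(0)}$ has $h/2$ separable terms, and $\Sigma^{(1)}$ has $h/2$ separable terms together with the white noise term $\Omega(0)=I$. In both cases the two matrices lie in $\mathfrak C_{h+1}(\kappa)$.

Finally, if the entries of $A_k$ are bounded by $c$, then the absolute row sums of $P_k$ are at most $r_kc^2$. This bounds the absolute row sums of every $\Omega(\zeta_i)$, and hence those of $\Sigma^{(0)}$ and $\Sigma^{(1)}$. ∎
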